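\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathcal{E}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\Cv}{\mathcal{C}_{\mathbf{v}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ms}{\bar\sigma}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}

\title{Weighted Anchoring and the Logarithmic Overlearning Threshold\\ in Averaging-Learning Dynamics}
\author{Claude}
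\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent can overreact to its own error by an arbitrarily large factor, and a suitable network will still reach the ground truth. We study ``Averaging plus Learning'' dynamics with a fixed row-stochastic matrix $A$ and fixed learning rates $\E(i)\ge0$. Popescu, Syatriadi and Vaidya proved convergence when $\E(i)\le 2A(i,i)$ for all $i$ and every sink component contains an anchor. They asked whether a single rate of at least $3$ forces instability. We replace their intervals by a family indexed by positive weight vectors, and give a necessary and sufficient graph condition for convergence within each member of the family. This classifies all nonnegative rates when the strongly connected components are bipartite apart from self-loops. We then determine the overlearning threshold asymptotically. Over all convergent systems of $n$ agents, the supremum of the learning rates is $(1/\beta_*+o(1))\log n$, where $\beta_*=1.8498\ldots$ is the first positive zero of $e^{-t}+2e^{t/2}\cos(\sqrt3\,t/2)$. Hence neither $3$ nor any other constant is a threshold for all $n$.
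\end{abstract}

\tableofcontents

\section{Introduction}

In the DeGroot model \cite{DeGroot}, agents repeatedly replace their opinions by weighted averages of the opinions around them. Averaging can produce agreement, but the agreed value reflects the initial opinions and the distribution of influence \cite{GJ}. Popescu and Vaidya \cite{PV} added feedback from a ground truth $\ms=\sigma\one$:
\begin{equation}\label{eq:model}
X_{t+1}=\underbrace{AX_t}_{\text{averaging}}+\underbrace{\E(\ms-X_t)}_{\text{learning}}.
\end{equation}
Here $A$ is row stochastic and $\E$ is the diagonal nonnegative matrix of learning rates. Since $X_t-\ms=(A-\E)^t(X_0-\ms)$, the agents reach the truth from every initial state exactly when the spectral radius satisfies $\rho(A-\E)<1$.

Popescu, Syatriadi and Vaidya \cite{PSV} call agent $i$ an \emph{anchor} if $0<\E(i)<2A(i,i)$. Their main theorem for fixed networks \cite[Theorem~2.14, Corollary~2.15]{PSV} gives convergence if $0\le\E(i)\le2A(i,i)$ for all $i$ and the system is \emph{condensely anchored}, meaning that every sink component contains an anchor. Their examples show that neither hypothesis is necessary, and they leave two questions open. The first is the gap between necessity and sufficiency when $A-\E$ has negative diagonal entries. The second concerns overlearning: does one rate $\E(i)\ge3$ force $\rho(A-\E)\ge1$, and is there at least some threshold independent of $n$ \cite[Problems~2.20 and~A.7]{PSV}? They prove that a rate above $n2^{n-1}+(3n-1)/2$ forces instability \cite[Theorem~A.11]{PSV}.

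The second question asks how far a diagonal entry can lie from the spectrum, and two earlier results are close to it. Kahan \cite{Kahan} proved that a perturbation $K$ moves the eigenvalues of a Hermitian matrix by at most $(\log_2n+2.038)\|K\|_2$, and that the logarithmic order is attained. His setting has no sign constraint, and a row-stochastic matrix can have spectral norm $\sqrt n$. Recently, Gregosiewicz \cite{Greg} answered the Huijsmans--de Pagter problem by repeatedly adding states to a Markov chain. He obtains finite generators whose norm is arbitrarily large compared with their spectral radius. In a generator, however, the off-diagonal row-sum is as large as the modulus of the diagonal entry, whereas in $A-\E$ it is at most $1$. Neither statement decides the overlearning question.

We extend the anchoring theorem and answer that question.
\begin{itemize}
\item We introduce \textbf{weighted anchoring intervals}, which include those of \cite{PSV}. For rates in these intervals, we give a necessary and sufficient graph condition for convergence.
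\item For networks with \textbf{bipartite components}, we show that the weighted intervals contain all convergent choices of rates.
\item Over all networks of $n$ agents, we prove that the \textbf{overlearning threshold} is asymptotic to $(\log n)/\beta_*$, where $1/\beta_*\approx0.5406$.
\end{itemize}

Section~\ref{sec:anchor} treats weighted anchoring. Section~\ref{sec:threshold} states the threshold theorem and proves its upper bound. Section~\ref{sec:construction} builds the networks for the lower bound, using a lemma on exponential sums that is proved in Appendix~\ref{app}.

\subsection{Summary of contributions}

The results move from moderate rates to extreme ones. Theorem~\ref{thm:weighted} uses separate test vectors for the points $1$ and $-1$ and interpolates between them along the unit circle. Theorem~\ref{thm:bipartite} shows that this loses nothing in the bipartite case, where convergent rates stay below $2$. Larger rates therefore need odd cycles, and Theorem~\ref{thm:threshold} measures how much these cycles can help. Its upper bound comes from a trace inequality in which the directed triangle is extremal (Theorem~\ref{thm:trace}). Its lower bound comes from weakly coupled triangles and paths (Proposition~\ref{prop:construction}).

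\subsection{Notation and preliminaries}

Unless stated otherwise, $A$ is row stochastic of size $n$ and $\E=\diag(\E(1),\dots,\E(n))\ge0$. We write
\[
A-\E=D+N,\qquad D=\diag(d_1,\dots,d_n),\qquad d_i=A(i,i)-\E(i),
\]
so that $N$ is the off-diagonal part of $A$. Agent $i$ is a \textbf{learner} if $\E(i)>0$. A matrix $M$ is \textbf{zero-convergent} if $M^t\to0$, or equivalently $\rho(M)<1$. A real matrix is \textbf{Metzler} if its off-diagonal entries are nonnegative. We put $\|M\|_\Sigma=\sum_{i,j}|M(i,j)|$. Logarithms are natural.

The digraph $G[N]$ has an arc $(i,j)$ when $N(i,j)>0$. It has no self-loops, and its strongly connected components (SCCs) are those of the digraph of $A-\E$. An SCC is a \textbf{sink} if no arc leaves it. It is \textbf{bipartite} if its vertices can be given signs $\pm1$ so that each arc of $G[N]$ inside it joins opposite signs. In particular, a single vertex is bipartite. The spectrum of $A-\E$ is the union of the spectra of the principal blocks indexed by the SCCs.

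\section{Weighted anchoring and the spectral radius}\label{sec:anchor}

\subsection{Weighted anchoring intervals}

\begin{definition}
Let $\vv\in\mathbb R^n$ have positive entries. The \textbf{$\vv$-anchoring interval} of agent $i$ is $[0,\Cv(i)]$, where
\[
\Cv(i)=1+A(i,i)-\frac{(N\vv)(i)}{\vv(i)}.
\]
Agent $i$ is a \textbf{$\vv$-anchor} if $0<\E(i)<\Cv(i)$.
\end{definition}

The choice $\vv=\one$ gives $\Cv(i)=2A(i,i)$. The proof of the next theorem combines the H\"older argument behind Kingman's convexity theorem \cite{Kingman} with Taussky's treatment of equality in diagonal dominance \cite{Taussky}.

\begin{theorem}\label{thm:weighted}
Suppose that $0\le\E(i)\le\Cv(i)$ for all $i$, for some positive vector $\vv$. Then $\rho(A-\E)\le1$. Moreover, $A-\E$ is zero-convergent if and only if both of the following hold:
\begin{enumerate}
\item[(1)] Every sink SCC contains a learner.
\item[(2)] Every bipartite sink SCC contains an agent $i$ with $\E(i)<\Cv(i)$.
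\end{enumerate}
\end{theorem}

\begin{proof}
Fix an SCC $W$. For $i\in W$, the hypothesis gives
\begin{equation}\label{eq:pq}
p_i:=\sum_{j\in W}N(i,j)\le1-d_i,\qquad
q_i:=\sum_{j\in W}N(i,j)\frac{\vv(j)}{\vv(i)}\le1+d_i.
\end{equation}
In particular, $|d_i|\le1$. The first inequality is an equality throughout $W$ exactly when $W$ is a sink without a learner. In that case $\one$ is an eigenvector of the block of $W$ with eigenvalue $1$. The second is an equality throughout $W$ exactly when $W$ is a sink on which $\E=\Cv$. If such a $W$ is bipartite, attaching the signs to $\vv$ gives an eigenvector with eigenvalue $-1$. Thus (1) and (2) are necessary.

Now let $z=|z|e^{\ii\alpha}$ be an eigenvalue of the block of $W$ with $|z|\ge1$. We show that $|z|=1$ and that $W$ violates (1) or (2). If $W=\{i\}$, then $z=d_i=\pm1$ and one of the inequalities \eqref{eq:pq} is an equality, as required. Assume $|W|\ge2$, so that $p_i,q_i>0$. With $s=(1+\cos\alpha)/2$, we have
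\[
|z-d_i|^2\ge|e^{\ii\alpha}-d_i|^2=s(1-d_i)^2+(1-s)(1+d_i)^2\ge(1-d_i)^{2s}(1+d_i)^{2(1-s)},
\]
and the first inequality is strict if $|z|>1$. Put $w_i=\vv(i)^{1-s}$. H\"older's inequality yields
\begin{equation}\label{eq:holder}
\sum_{j\in W}N(i,j)w_j\le p_i^sq_i^{1-s}w_i\le(1-d_i)^s(1+d_i)^{1-s}w_i\le|z-d_i|\,w_i.
\end{equation}

Scale an eigenvector $x$ so that $\max_{i\in W}|x_i|/w_i=1$. If $|x_i|=w_i$, the equation $(z-d_i)x_i=\sum_{j\in W}N(i,j)x_j$ forces equality throughout \eqref{eq:holder}. It also forces $|x_j|=w_j$ for every arc $(i,j)$ in $W$. By strong connectivity, these equalities hold on all of $W$. Hence $|z|=1$.

If $s>0$, we obtain $p_i=1-d_i$ on $W$, so (1) fails. If $s=0$, then $z=-1$ and $q_i=1+d_i$ on $W$. We may take $x$ real, and then $-(1+d_i)x_i=\sum_{j\in W}N(i,j)x_j$ forces $x_i$ and $x_j$ to have opposite signs along every arc. So $W$ is bipartite and (2) fails.
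\end{proof}

A $\vv$-anchor meets both requirements at once, which gives the following.

\begin{corollary}\label{cor:weighted}
Suppose that $0\le\E(i)\le\Cv(i)$ for all $i$ and that every sink SCC contains a $\vv$-anchor. Then $X_t\to\ms$ for every $X_0$.
\end{corollary}

\begin{remark}
For $\vv=\one$, this is \cite[Corollary~2.15]{PSV}. Even for that vector, Theorem~\ref{thm:weighted} is stronger: it is an equivalence, and it lets two different agents share the role of the anchor.
\end{remark}

\begin{example}
Let $A=\one\one^\top/n$ with $n\ge2$, and let agent $1$ be the only learner. The unweighted theorem requires $0<\E(1)<2/n$. For $\vv=(3,1,\dots,1)^\top$ we have $\Cv(1)=(2n+4)/(3n)$ and $\Cv(j)=0$ for $j\ge2$. Thus every rate $0<\E(1)\le2/3$ leads to the truth, whatever the size of the network.
\end{example}

\subsection{The case of bipartite components}

Here no upper bound on the rates is assumed.

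\begin{theorem}\label{thm:bipartite}
Suppose that every SCC is bipartite. Then $A-\E$ is zero-convergent if and only if every sink SCC contains a learner and there is a positive vector $\vv$ with $\E(i)<\Cv(i)$ for all $i$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:weighted}. Suppose that $\rho(D+N)<1$. On each SCC, conjugation by the diagonal matrix of signs turns $N-D$ into $-(D+N)$. Hence $\rho(N-D)<1$. Since $N-D$ is Metzler, the vector
\[
\vv=\int_0^\infty e^{-t}e^{t(N-D)}\one\,dt
\]
is positive. It satisfies $(I+D-N)\vv=\one$, so $\Cv(i)-\E(i)=1/\vv(i)>0$. Theorem~\ref{thm:weighted} now shows that every sink SCC contains a learner.
\end{proof}

\begin{example}
The systems in \cite[Proposition~2.17, Examples~2.18 and~2.19]{PSV}, which converge outside the unweighted intervals, live on a star, an edge and a path. Theorem~\ref{thm:bipartite} covers all three. For the star, $\vv=(n,1,\dots,1)^\top$ gives $\Cv(1)-\E(1)=n^{-3}$ and $\Cv(j)-\E(j)=n^{-1}$ for $j\ge2$.
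\end{example}

\section{The overlearning threshold}\label{sec:threshold}

We now allow arbitrary networks and arbitrary nonnegative rates.

\begin{definition}
The \textbf{overlearning threshold} $R_n^*$ is the supremum of $\max_i\E(i)$ over all pairs $(A,\E)$ of size $n$ for which $A-\E$ is zero-convergent.
\end{definition}

Define
\begin{equation}\label{eq:F}
F(t)=\sum_{j\ge0}\frac{(-1)^jt^{3j}}{(3j)!}=\frac13\Big(e^{-t}+2e^{t/2}\cos\frac{\sqrt3\,t}{2}\Big).
\end{equation}
The alternating series shows that $F'<0$ on $(0,2]$ and that $F(1.84)>0>F(1.85)$. Let $\beta_*=1.8498\ldots$ be the zero of $F$ between these two points.

\begin{theorem}\label{thm:threshold}
We have $\displaystyle\lim_{n\to\infty}\frac{R_n^*}{\log n}=\frac1{\beta_*}$.
\end{theorem}

The upper bound is Corollary~\ref{cor:upper} below. The lower bound is proved in Section~\ref{sec:construction}.

\subsection{A trace inequality}

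\begin{theorem}\label{thm:trace}
Let $D$ be a real diagonal matrix, and let $N\ge0$ have zero diagonal and row-sums at most $1$. Then
\[
\tr e^{-t(D+N)}\ge F(t)\,\tr e^{-tD}\qquad(0\le t\le2).
\]
Equality holds if $D$ is scalar and $N$ is the permutation matrix of a directed triangle.
\end{theorem}

\begin{proof}
Put $x_i=e^{-td_i}$ and $c_k=t^k/k!$. Insert the Dyson series in
\[
\tfrac{d}{dy}\tr e^{-t(D+yN)}=-t\tr\big(Ne^{-t(D+yN)}\big)
\]
and integrate over $0\le y\le1$. This gives $\tr e^{-t(D+N)}=\sum_{k\ge0}(-1)^kc_kT_k$, where $T_0=\sum_ix_i$ and
\[
T_k=\sum_{i_1,\dots,i_k}N(i_1,i_2)\cdots N(i_k,i_1)\;\mathbb E\big[x_{i_1}^{s_1}\cdots x_{i_k}^{s_k}\big].
\]
Here $(s_1,\dots,s_k)$ is uniform on the simplex $s_l\ge0$, $\sum s_l=1$. The AM--GM inequality and cyclic symmetry give
\begin{equation}\label{eq:Tk}
0\le T_k\le\sum_ix_iN^k(i,i)\le T_0.
\end{equation}
Write $w_{ipq}=N(i,p)N(p,q)N(q,i)$ and $g_{ipq}=(x_ix_px_q)^{1/3}$. For the same reasons, the quantities
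\[
\Delta_1=T_0-\sum_ix_iN^3(i,i),\qquad \Delta_2=T_0-\sum_{i,p,q}w_{ipq}g_{ipq}
\]
are nonnegative. We bound the $T_k$ in terms of them.

\emph{Step 1 (length three).} Let $\mu=\min(s_1,s_2,s_3)$, so that $\mathbb E\mu=1/9$. By AM--GM,
\[
x_i^{s_1}x_p^{s_2}x_q^{s_3}\le3\mu\,g_{ipq}+(s_1-\mu)x_i+(s_2-\mu)x_p+(s_3-\mu)x_q.
\]
Taking expectations and summing gives $T_3\le T_0-\frac23\Delta_1-\frac13\Delta_2$.

\emph{Step 2 (lengths not divisible by three).} Let $3\nmid k$, and run the killed Markov chain with matrix $N$ from $i$. With probability $N^3(i,i)^{\lceil k/3\rceil}$, it is at $i$ at all the times $0,3,\dots,3\lceil k/3\rceil$. One of these times is $k\pm1$. Since $N$ has zero diagonal, the chain is then not at $i$ at time $k$. Thus $N^k(i,i)\le\lceil k/3\rceil(1-N^3(i,i))$, and \eqref{eq:Tk} gives $T_k\le\lceil k/3\rceil\Delta_1$.

\emph{Step 3 (lengths divisible by three).} In $T_{3j}$, keep only the walks that return to their starting point every three steps. Jensen's inequality and the tangent bound $y^j\ge jx^{1-1/j}y-(j-1)x$ give
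\[
T_{3j}\ge\sum_i\Big(\sum_{p,q}w_{ipq}g_{ipq}^{1/j}\Big)^j
\ge j\sum_{i,p,q}w_{ipq}\,g_{ipq}^{1/j}\,x_i^{1-1/j}-(j-1)T_0\ge T_0-j\Delta_2.
\]
For the last inequality, average over the rotations of $(i,p,q)$ and apply AM--GM.

\emph{Step 4 (summation).} Use Step 1 for $k=3$, Step 2 for odd $k\ge5$ with $3\nmid k$, and Step 3 for positive multiples of $6$. The other terms are handled by $T_1=0$ and \eqref{eq:Tk}. We obtain
\[
\tr e^{-t(D+N)}-F(t)T_0\ge\Big(\frac{2c_3}3-\sum_{k\ge5\text{ odd}}\lceil k/3\rceil c_k\Big)\Delta_1+\Big(\frac{c_3}3-\sum_{j\ge2\text{ even}}jc_{3j}\Big)\Delta_2.
\]
For $t\le2$, the first terms of the two series are at most $2c_3/5$ and $2c_3/15$. Each later term is at most $1/7$ of its predecessor. Both brackets are therefore nonnegative. The equality case is \eqref{eq:F}.
\end{proof}

\begin{corollary}\label{cor:upper}
There is an absolute constant $C$ such that, for every row-substochastic $A$ of size $n\ge3$ and every real diagonal $\E$,
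\[
\max_i\E(i)\le\rho(A-\E)+\frac{\log n+\log\log n}{\beta_*}+C.
\]
\end{corollary}

\begin{proof}
Since $-d_i\ge\E(i)-1$, Theorem~\ref{thm:trace} gives, for $0<t<\beta_*$,
\[
F(t)\sum_ie^{t(\E(i)-1)}\le\tr e^{-t(A-\E)}\le n\,e^{t\rho(A-\E)}.
\]
Take $t=\beta_*-1/\log n$. The zero $\beta_*$ is simple, so $F(t)\ge c/\log n$ for an absolute $c>0$. Taking logarithms proves the claim.
\end{proof}

\subsection{The quantitative version}

Following \cite[Definition~A.5]{PSV}, let $f_n(R)$ be the infimum of $\rho(A-\E)$ over row-substochastic $A$ of size $n$ and diagonal $\E$ with largest entry $R$. Theorem~\ref{thm:threshold} has the following consequence.

\begin{corollary}
As $n\to\infty$, uniformly in $R\ge0$,
\[
f_n(R)=\Big(R-\frac{\log n}{\beta_*}\Big)^++o(\log n).
\]
Moreover, $f_n(R)\to0$ for each fixed $R$. Problems~2.20 and~A.7 of \cite{PSV} both have negative answers.
\end{corollary}

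\begin{proof}
The lower bound follows from Corollary~\ref{cor:upper}. Take a zero-convergent pair of size $n$ with largest rate $R'\ge R_n^*-1$. For large $n$ we have $R'>3$, which answers Problem~2.20. If $R\ge R'$, adding $(R-R')I$ to $\E$ gives $f_n(R)\le R-R'+1$. If $R\le R'$, multiplying both matrices by $R/R'$ gives $f_n(R)\le R/R'$. The remaining claims follow from Theorem~\ref{thm:threshold}.
\end{proof}

\section{Convergent networks with large learning rates}\label{sec:construction}

\begin{proposition}\label{prop:construction}
Let $\varepsilon>0$. For all sufficiently large $R$, there is a pair $(A,\E)$ of size at most $e^{(\beta_*+\varepsilon)R}$ such that $A-\E$ is zero-convergent and $\max_i\E(i)\ge R-1$.
\end{proposition}

This gives the lower bound in Theorem~\ref{thm:threshold}: take $R=(\log n)/(\beta_*+\varepsilon)$, and add isolated agents with $A(i,i)=\E(i)=1$ until there are $n$ agents.

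The plan is as follows. A rank-one perturbation multiplies a characteristic polynomial by a rational function. We construct such a function with poles as far left as about $-R$, but with no zeros outside the unit disc. We arrange that its nonreal poles can be grouped with real ones into spectra of triangles, and that the perturbation is very small. Finally, one extra agent repairs the signs of the entries. We begin with that last step.

\subsection{Removing small negative entries}

We use Brauer's theorem \cite{Brauer}: if $Bx=\lambda x$ with $x\neq0$, then $B+xq^\top$ has the eigenvalues of $B$, except that one copy of $\lambda$ becomes $\lambda+q^\top x$. This is a standard tool in nonnegative inverse eigenvalue problems.

\begin{lemma}\label{lem:positive}
Let $0<\kappa<1$, $R\ge1$ and $g=(1-\kappa)/3$. Let $M_0$ be Metzler, with diagonal entries at least $-R-1$. Suppose that its row-sums and its off-diagonal row-sums are at most $\kappa$. Let $M=M_0+K$ be real, with $\rho(M)<1$ and $\|K\|_\Sigma\le g^2/(R+3)$. Then there is a pair $(A,\E)$, of size one more than $M$, such that $A-\E$ is zero-convergent and $\E(i)\ge-M_0(i,i)-1/2$ for every index $i$ of $M$.
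\end{lemma}

\begin{proof}
Put $\lambda=\kappa+g$, $T=(R+3)/g$, $w=(\lambda\one-M\one)/T$ and $q(j)=\max_i|K(i,j)|$. Then $0\le w(i)\le g$ and $q^\top\one\le\|K\|_\Sigma\le g/T$. Define
\[
B=\begin{pmatrix}M&w\\0&\lambda\end{pmatrix}+\begin{pmatrix}\one\\T\end{pmatrix}\begin{pmatrix}q^\top&0\end{pmatrix}.
\]
The column $(\one^\top,T)^\top$ is an eigenvector of the first summand for $\lambda$. By Brauer's theorem, the eigenvalues of $B$ are those of $M$ together with $\lambda+q^\top\one\in(0,1)$.

The matrix $B$ is Metzler. Its row-sums and off-diagonal row-sums are at most $\kappa+3g=1$. Hence $\E=\diag(\one-B\one)$ is nonnegative and $A=B+\E$ is row stochastic. Finally, $\E(i)\ge-B(i,i)\ge-M_0(i,i)-2g/T$.
\end{proof}

\subsection{A function with many poles and no zeros}

Put $\theta=\sqrt3\beta_*/2$ and $\varphi=\theta-\pi/2$, so that $0.02<\varphi<0.04$. The equation $F(\beta_*)=0$ becomes
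\begin{equation}\label{eq:critical}
\Lambda_*:=e^{3\beta_*/2}=e^{\sqrt3\theta}=\frac1{2\sin\varphi}.
\end{equation}
With $a=e^{-\ii\varphi}$, let
\[
\Phi(v)=1+c_0(e^{av}+e^{\bar av}),\qquad W(v)=\max\{1,|e^{av}|,|e^{\bar av}|\}.
\]
We fix $c_0>0$ so that all zeros of $\Phi$ are simple. This is possible because $e^{av}+e^{\bar av}$ has only countably many critical values. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:zeros}
The zeros of $\Phi$ in the open upper half-plane, and its real zeros in increasing order, can be listed as
\[
v_j=2\pi je^{\ii\theta}+O(1)\quad(j\ge1),\qquad w_k=\frac{\pi k}{\sin\varphi}+O(1)\quad(k\ge1).
\]
The distances between distinct zeros are bounded below, and $|\Phi'|\ge cW$ at every zero, for some $c>0$. For each $r>0$, there is $c_r>0$ such that $|\Phi|\ge c_rW$ at distance at least $r$ from the zeros.
\end{lemma}

Fix $\beta\in(\beta_*,1.9)$, an integer $p\ge1$, and numbers $\Lambda$ and $\kappa$ such that
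\[
\bar\beta:=\beta+\frac{3-\beta}{2p+1}<\min\{2,\beta_*+\varepsilon\},\qquad
\Lambda_*<\Lambda<e^{3\beta/2},\qquad
\max\Big\{0.96,\frac{2\log\Lambda}{3\beta}\Big\}<\kappa<1.
\]
From now on $R\to\infty$. Positive constants $c,C$ and implied constants may depend on these parameters, but not on $R$. A function is called \emph{real} if it commutes with complex conjugation. Set $\delta=10^{-3}$ and
\begin{gather*}
b(\xi)=\beta+(3-\beta)(2\xi+1)^{2p},\qquad U=e^{R^{3/4}},\\
u(z)=U\exp\int_{-R}^zb(w/R)\,dw,\qquad P=u(0)=Ue^{\bar\beta R}\le e^{2R}.
\end{gather*}
The network will have $O(P)$ agents. The growth rate of $u$ is close to $\beta$ on most of $[-R,0]$, and it equals $3$ at both ends, where we shall need extra room.

On the rectangle $\Omega=[-R-1,2]\times[-0.9,0.9]\subset\mathbb C$ we have, for real $x\in\Omega$,
\begin{equation}\label{eq:local}
\frac{u'(z)}{u(z)}=b(x/R)+O(1/R)\quad\text{if }|z-x|\le3,\qquad \beta\le b(x/R)\le3+O(1/R).
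\end{equation}
Thus $\re(\log u)'\ge1$ and $|\im\log u|\le2.8$ on the convex set $\Omega$. It follows that $|\log u(z)-\log u(z')|\ge|z-z'|$ there, and that $u$ is injective on $\Omega$. Also, $\im u(z)$ has the sign of $\im z$.

Let $G(z)=\Phi(u(z)-U)$. We claim that
\begin{equation}\label{eq:flat}
G(z)=1+O(e^{-cU})\quad\text{for }z\in\Omega\text{ with }\re z\le-R-\delta/2\ \text{ or }\ |\im z|\ge0.87.
\end{equation}
In the first case $|u|\le0.999\,U$, while $\cos\varphi>0.9992$. In the second case \eqref{eq:local} gives $\theta\le|\arg u|\le\pi$, so $\re(au)\le0$ and $\re(\bar au)\le0$. In both cases, $a(u-U)$ and $\bar a(u-U)$ have real part at most $-cU$, which proves \eqref{eq:flat}.

Let $Q=[-R-\delta,0]\times[-0.88,0.88]$. Let $J$ be its right side, and let $\gamma$ be the rest of its boundary, oriented counterclockwise. We join $1/G$ inside $Q$ to the constant $1$ outside by a Cauchy integral. The device is classical, and parallels Mittag-Leffler's construction of entire functions that are bounded outside a half-strip.

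\begin{lemma}\label{lem:H}
There is a real meromorphic function $H$ on $(\mathbb C\cup\{\infty\})\setminus J$ with no zeros and with $H(\infty)=1$. Its poles are simple, and they are the zeros of $G$ in $Q\setminus J$. At distance at least $\delta$ from $J$,
\[
HG=1+O(e^{-cU})\ \text{ in }Q,\qquad H=1+O(e^{-cU})\ \text{ outside }Q.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:flat}, $\log G$ is holomorphic and $O(e^{-cU})$ within distance $\delta/2$ of $\gamma$. Define
\[
\psi(z)=\frac1{2\pi\ii}\int_\gamma\frac{\log G(w)}{w-z}\,dw.
\]
The inner and outer boundary values of $\psi$ on $\gamma$ differ by $\log G$. Hence $e^\psi/G$ inside $Q$ and $e^\psi$ outside $Q$ continue each other across $\gamma$, and they define $H$. The contour has length $O(R)$, so $\psi=O(e^{-cU})$ at distance at least $\delta/8$ from $\gamma$, with a smaller $c$. If $z$ is closer to $\gamma$ but at distance at least $\delta$ from $J$, push $\gamma$ out of the disc of radius $\delta/4$ about $z$. This gives the same bound.
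\end{proof}

We label the poles of $H$ as $z_j$, $\bar z_j$ and $\lambda_k$, where
\begin{equation}\label{eq:labels}
u(z_j)=U+v_j,\qquad u(\lambda_k)=U+w_k.
\end{equation}
The second equation also defines points $\lambda_k\in[0,2]$, which are not poles. Lemmas~\ref{lem:zeros} and~\ref{lem:H}, together with $cU\le|u'|\le CP$ on $\Omega$, give the following facts.
\begin{enumerate}
\item[(P1)] There are $O(P)$ poles, at mutual distances at least $c/P$.
\item[(P2)] Every subinterval of $[-R+\delta,-\delta]$ of length $C/U$ contains a real pole.
\item[(P3)] The residues are $O(1)$ at poles with real part at most $-\delta$. They are $O(e^{-cU})$ at real poles in $[-R+\delta,-\delta]$, because $u-U\ge cU$ there.
\end{enumerate}

Next we cut the strip into cells. Consider the points $z\in Q$ with $|\re z-x|\le1$ for which $u(z)-U$ lies within a small distance $r$ of a zero of $\Phi$. Only $O(u(x))$ zeros are involved, and each contributes a set of diameter $O(r/u(x))$. The real parts of these points therefore form a set of measure $O(r)$. Fix $r$ so that this measure is less than $\delta$. By adjusting an equally spaced partition, we can choose
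\[
-R-2\delta=x_0<x_1<\dots<x_S=\delta,\qquad4\delta\le x_s-x_{s-1}\le7\delta,
\]
so that $H=O(1)$ on every segment $J_s=\{x_s\}\times[-0.89,0.89]$. Note that $S=O(R)$.

Let $Q_s=[x_{s-1},x_s]\times[-0.89,0.89]$. Let $o_s$ be its centre for $s<S$, and put $o_S=0$. The cell $Q_s$ lies in the disc $|z-o_s|<0.9$, and $J$ lies in the interior of $Q_S$. Write $\Gamma_s$ for the circle $|z-o_s|=0.92$.

\subsection{Splitting into small pieces}

Put $m=\lceil R^{1/4}\rceil$ and $\eta=(90/91)^m$, so that $\eta$ is eventually smaller than every power of $1/R$. After moving a few poles, we shall split $1-H$ into one piece for each cell, of size $O(\eta)$ on the corresponding circle. The obstacles are the integrals over the upward-oriented cuts,
\[
V_s(z)=\frac1{2\pi\ii}\int_{J_s}\frac{1-H(w)}{z-w}\,dw\quad(1\le s<S),\qquad V_0=V_S=0.
\]

\emph{Step 1 (approximating $V_s$ with real poles).} For $1\le s<S$, use (P2) to choose a set $\mathcal T_s$ of $m$ real poles in $[x_s-\delta,x_s-\delta/2]$, at mutual distances at least $\delta/(4m)$. We call them \emph{nodes}. Let $\omega_s(z)=\prod_{t\in\mathcal T_s}(z-t)$, and let $L_t$ be the Lagrange basis polynomials for $\mathcal T_s$. Then
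\[
\frac1{z-w}=\sum_{t\in\mathcal T_s}\frac{L_t(w)}{z-t}+\frac{\omega_s(w)}{\omega_s(z)(z-w)}.
\]
For $w\in J_s$ and $z\in\Gamma_s\cup\Gamma_{s+1}$, we have $|w-t|\le0.9$, $|z-t|\ge0.91$ and $|z-w|\ge0.02$. Integration gives
\begin{equation}\label{eq:V}
V_s(z)=\sum_{t\in\mathcal T_s}\frac{\sigma_t}{z-t}+O(\eta)\quad\text{on }\Gamma_s\cup\Gamma_{s+1}.
\end{equation}
The $\sigma_t$ are real by symmetry, and $|\sigma_t|\le(Cm)^m$. Changing each by at most $2e^{-R}$ preserves \eqref{eq:V}, so we may assume that $e^{-R}\le|\sigma_t|\le e^{\sqrt R}$.

\emph{Step 2 (prescribing the residues at the nodes).} For a node $t$, let $r_t$ be the residue of $H$ at $t$, and let $t'$ be the next real pole to its right. Define
\[
\tau_t=\frac{r_t(t-t')}{\sigma_t},\qquad \Pi(z)=\prod_{\text{nodes }t}\frac{z-t'}{z-t-\tau_t},\qquad\widetilde H=H\Pi.
\]
By (P2) and (P3), $t'-t=O(1/U)$ and $0<|\tau_t|=O(e^{-cU})$. In particular, $\tau_t$ is much smaller than the separation in (P1). Thus $\widetilde H$ is real and has no zeros. Its poles are simple, and they are those of $H$ with each $t'$ moved to $t+\tau_t$. A moved pole keeps its label. Since $u(t')-u(t+\tau_t)=O(1)$, we still have
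\begin{equation}\label{eq:real}
u(\lambda_k)=U+\frac{\pi k}{\sin\varphi}+O(1).
\end{equation}

There are at most $R^2$ nodes. The discs of radius $1/R$ about them are disjoint and avoid the cell boundaries. Each factor of $\Pi$ is $1+O(R/U)$ outside its own disc. Hence $\Pi=1+O(R^3/U)$ outside all the discs, and inside one disc the same estimate holds for the product of the other factors. By the choice of $\tau_t$,
\begin{equation}\label{eq:res}
\operatorname{Res}_t(1-\widetilde H)=\sigma_t\big(1+O(R^3/U)\big).
\end{equation}

All residues of $\widetilde H$ at poles with real part at most $-\delta$ are $O(e^{2R})$. At a node, this follows from \eqref{eq:res}. At any other unmoved pole, (P1) gives $\Pi=O(P)$, and we apply (P3). For a moved pole, consider the curve $|u(z)-u(t)|=r'$ about $t$, with $r'$ small and fixed. On this curve, $H(z)-r_t/(z-t)=O(1)$ by Lemma~\ref{lem:zeros} and (P3). The maximum principle gives $H(t+\tau_t)=r_t/\tau_t+O(1)$, so the residue at $t+\tau_t$ is $O(|\sigma_t|+1)$.

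\emph{Step 3 (passing the nodes to the next cell).} For $z\notin Q_s$, put
\[
K_s(z)=\frac1{2\pi\ii}\oint_{\partial Q_s}\frac{1-\widetilde H(w)}{z-w}\,dw.
\]
For $s<S$, this is the sum of the principal parts of $1-\widetilde H$ in $Q_s$, and we regard it as a rational function. By Lemma~\ref{lem:H} and the estimate for $\Pi$,
\[
K_s=V_s-V_{s-1}+O(R^3/U)\quad\text{on }\Gamma_s.
\]
Let $T_s$ be the sum of the principal parts of $1-\widetilde H$ at $\mathcal T_s$, with $T_0=T_S=0$. Define $f_s=K_s-T_s+T_{s-1}$. Since $me^{\sqrt R}R^3/U=O(\eta)$, equations \eqref{eq:V} and \eqref{eq:res} give
\begin{equation}\label{eq:small}
f_s=O(\eta)\quad\text{on }\Gamma_s\qquad(1\le s\le S).
\end{equation}

For $s<S$, the function $f_s$ is real, rational and zero at infinity. Its poles are those of $\widetilde H$ in $Q_s$, with $\mathcal T_s$ removed and, if $s>1$, with $\mathcal T_{s-1}$ added. These pole sets are pairwise disjoint. They lie in $|z-o_s|<0.9$ and have real parts in $[-R-1,-\delta]$. The function $f_S$ is real, holomorphic in $|z|>0.9$ and zero at infinity. Cauchy's formula and analytic continuation give $\sum_sf_s=1-\widetilde H$ in $|z|>0.9$.

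\emph{Step 4 (truncating the last piece).} We have $|G|\le e^{CP}$ on $Q$. Hence $|1/\widetilde H|\le e^{CP}$ at distance at least $\delta$ from $J$ and outside the discs about the nodes. The maximum principle extends this bound to the discs. In particular, $|\widetilde H|\ge e^{-CP}$ for $|z|\ge0.95$.

By \eqref{eq:small}, $f_S(z)=\sum_{k\ge1}\alpha_{S,k}z^{-k}$ with $\alpha_{S,k}=O(\eta\,0.92^k)$. For a suitable $L=O(P)$, the terms with $k>L$ have total modulus less than $e^{-CP}$ on $|z|\ge0.95$. Therefore the rational function
\begin{equation}\label{eq:Hhat}
\widehat H(z)=1-\sum_{s<S}f_s(z)-\sum_{k\le L}\alpha_{S,k}z^{-k}\quad\text{has no zeros in }|z|\ge0.95.
\end{equation}

\subsection{Grouping the poles into triangles}

The next lemma is where the value of $\beta_*$ enters, through \eqref{eq:critical}.

\begin{lemma}\label{lem:partners}
The poles $z_j=\xi_j+\ii y_j$ in the upper half-plane can be assigned distinct partners $\mu_j$ among the points $\lambda_k$, so that
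\begin{equation}\label{eq:partners}
\sqrt3\,y_j\le\mu_j-\xi_j\le\tfrac32\kappa,\qquad\mu_j\le\kappa.
\end{equation}
Moreover, each $f_s$ with $s<S$ has at least $\ell=\lceil R^2\rceil$ real poles in $[x_s-\delta,x_s]$ that are not partners.
\end{lemma}

\begin{proof}
Let $\mu_j=\lambda_{k(j)}$, where
\[
k(j)=\Big\lceil\frac{\sin\varphi}{\pi}\big(\Lambda(U+2\pi j)-U\big)\Big\rceil,\qquad\text{and put}\qquad q_j=\frac{U+2\pi j}{|U+2\pi je^{\ii\theta}|}.
\]
We have $1\le q_j\le1/\cos(\theta/2)<1.45$ and $\log\Lambda<2.85$. Hence
\[
\frac{U+w_{k(j)}}{u(\xi_j)}=(1+o(1))\Lambda q_j\in(e^{2},e^{3.3}).
\]
Since $u(\xi_j+2)/u(\xi_j)\ge e^{2\beta}>e^{3.6}$, the point $\mu_j$ is defined and lies in $(\xi_j,\xi_j+2)$. Write $b_j=b(\xi_j/R)$. From \eqref{eq:local}, \eqref{eq:labels} and \eqref{eq:real} we obtain, uniformly in $j$,
\[
b_j(\mu_j-\xi_j)=\log(\Lambda q_j)+o(1),\qquad b_jy_j=\arg(U+2\pi je^{\ii\theta})+o(1)\le\theta+o(1).
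\]
As $\log\Lambda>\sqrt3\theta$, the first inequality in \eqref{eq:partners} follows.

If $\xi_j\le-R+\sqrt R$, then $b_j=3+o(1)$, so $\mu_j-\xi_j\le1.1+o(1)<3\kappa/2$. Otherwise $j/U\to\infty$ and $q_j=1+o(1)$, so $\mu_j-\xi_j\le(\log\Lambda)/\beta+o(1)<3\kappa/2$. This proves the second inequality.

If $\xi_j<-2$, then $\mu_j<0$. If $-2\le\xi_j<0$, then $b_j=3+o(1)$ and $q_j=1+o(1)$, so $\mu_j\le0.95+o(1)<\kappa$. This proves the third.

Finally, the affine function inside $k(j)$ has slope $2\Lambda\sin\varphi=\Lambda/\Lambda_*>1$. So $k(\cdot)$ is injective, and it omits a fixed positive proportion of every long interval of integers. By (P2), at least $cU$ real poles in $[x_s-\delta,x_s]$ are not partners. At most $m$ of them are nodes, and the others are poles of $f_s$.
\end{proof}

\subsection{Assembling the network}

\begin{proof}[Proof of Proposition~\ref{prop:construction}]
\emph{Step 1 (one block for each cell).} Fix $s<S$. Let $\zeta_1,\dots,\zeta_\ell$ be the real poles supplied by the last assertion of Lemma~\ref{lem:partners}, and put $\chi_k(z)=\prod_{i\le k}(z-\zeta_i)$. Apply Newton's identity
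\[
\frac1{z-\lambda}=\sum_{k=1}^\ell\frac{\chi_{k-1}(\lambda)}{\chi_k(z)}+\frac{\chi_\ell(\lambda)}{\chi_\ell(z)(z-\lambda)}
\]
to each partial fraction $\varrho_\lambda/(z-\lambda)$ of $f_s$. This gives
\[
f_s(z)=\sum_{k=1}^\ell\frac{\alpha_{s,k}}{\chi_k(z)}+\sum_\lambda\frac{\varrho_\lambda\chi_\ell(\lambda)}{\chi_\ell(z)(z-\lambda)},\qquad
\alpha_{s,k}=\frac1{2\pi\ii}\oint_{\Gamma_s}f_s\,\chi_{k-1}\,dz,
\]
where $\lambda$ now runs over the poles other than the $\zeta_k$. On and inside $\Gamma_s$ we have $|\chi_k|\le0.93^k$. By \eqref{eq:small}, $\alpha_{s,k}=O(\eta\,0.93^k)$.

Let $M_s$ be indexed by the poles of $f_s$, with these poles on its diagonal. Its only other nonzero entries are
\[
M_s(\zeta_{k+1},\zeta_k)=0.95\quad(1\le k<\ell),\qquad M_s(\lambda,\zeta_\ell)=e^{-3R}.
\]
Thus the $\zeta_k$ form a path, and the other indices are weakly attached to its end. Let $g_s$ be the unit vector at $\zeta_1$. The entries of $(zI-M_s)^{-1}g_s$ are
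\[
\frac{0.95^{k-1}}{\chi_k(z)}\ \text{ at }\zeta_k,\qquad\frac{e^{-3R}\,0.95^{\ell-1}}{\chi_\ell(z)(z-\lambda)}\ \text{ at }\lambda.
\]
Hence $f_s(z)=h_s^\top(zI-M_s)^{-1}g_s$, where
\[
h_s(\zeta_k)=\frac{\alpha_{s,k}}{0.95^{k-1}},\qquad h_s(\lambda)=\frac{e^{3R}\varrho_\lambda\chi_\ell(\lambda)}{0.95^{\ell-1}}.
\]
There are $O(e^{2R})$ poles, each with residue $O(e^{2R})$. Since $\ell\ge R^2$,
\[
\|h_s\|_1=O(\eta)+O\big(e^{7R}(0.93/0.95)^\ell\big)=O(\eta).
\]
For $s=S$, use only a path with $L$ vertices and zero diagonal. It represents the last sum in \eqref{eq:Hhat} in the same way, again with $\|h_S\|_1=O(\eta)$.

\emph{Step 2 (rank-one feedback).} Let $M'=\bigoplus_sM_s$, and stack the vectors $g_s$ and $h_s$ into $g$ and $h$. Then
\[
\det(zI-M'-gh^\top)=\det(zI-M')\,\widehat H(z).
\]
Every nonzero eigenvalue of $M'$ is simple and is a pole of $\widehat H$. By \eqref{eq:Hhat}, the determinant has no zeros in $|z|\ge0.95$. Thus $\rho(M'+gh^\top)<0.95$. The entries of $gh^\top$ and the entries $e^{-3R}$ have total modulus
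\begin{equation}\label{eq:mass}
O(S^2\eta)+O(Pe^{-3R})=O(R^2\eta).
\end{equation}

\emph{Step 3 (passing to triangles).} Consider a pair $z_j,\bar z_j$ among the indices of $M'$. If its partner $\mu_j$ is a pole of some $f_s$ with $s<S$, then it is an index of $M'$ that lies on no path. Otherwise $-0.01\le\mu_j\le\kappa$, and we append the uncoupled block $(\mu_j)$ to $M'+gh^\top$. The spectral radius stays below $1$.

On each triple $(\mu_j,z_j,\bar z_j)$, conjugate by the unitary matrix
\[
\frac1{\sqrt3}\begin{pmatrix}1&1&1\\1&\omega&\bar\omega\\1&\bar\omega&\omega\end{pmatrix},\qquad\omega=e^{2\pi\ii/3},
\]
and call the resulting matrix $M$. Before this change of basis, complex conjugation of the matrix amounted to exchanging the indices $z_j$ and $\bar z_j$. It also exchanges the last two columns of the unitary matrix. Hence $M$ is real.

The block $\diag(\mu_j,z_j,\bar z_j)$ becomes the circulant with diagonal entries $(\mu_j+2\xi_j)/3$ and off-diagonal entries $(\mu_j-\xi_j\pm\sqrt3\,y_j)/3$. By \eqref{eq:partners}, this circulant is Metzler. Its row-sums are $\mu_j\le\kappa$, and its off-diagonal row-sums are $2(\mu_j-\xi_j)/3\le\kappa$.

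Therefore $M=M_0+K$, where $M_0$ is the direct sum of these circulants, the paths, and negative blocks of size one. The paths have nonpositive diagonal and arcs of weight $0.95<\kappa$. All diagonal entries of $M_0$ are at least $-R-1$. The change of basis increases $\|\cdot\|_\Sigma$ by a factor of at most $3$, so \eqref{eq:mass} gives $\|K\|_\Sigma=O(R^2\eta)=o(1/R)$.

For large $R$, Lemma~\ref{lem:positive} now yields a pair $(A,\E)$ with $A-\E$ zero-convergent. The path in the first cell has diagonal entries at most $x_1\le-R+5\delta$, so $\max_i\E(i)\ge R-1$. The size is $O(P)=O(e^{\bar\beta R+R^{3/4}})$, which is at most $e^{(\beta_*+\varepsilon)R}$ for large $R$.
\end{proof}

\begin{remark}
Zero-convergence is an open condition. Replacing $A$ by $(1-y)A+y\one\one^\top/n$ with small $y>0$ shows that $R_n^*$ is unchanged if all entries of $A$ are required to be positive.
\end{remark}

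\section{Conclusion}

On a fixed network, an anchor does two jobs: it excludes the eigenvalue $1$, and it excludes the eigenvalue $-1$. Treating these separately gives an exact criterion in every family of weighted anchoring intervals, and a complete classification when the components are bipartite. General networks can tolerate much larger rates. The largest is asymptotic to $(\log n)/\beta_*$, and the directed triangle determines the constant in both the upper and the lower bound.

Our construction is asymptotic, and it does not identify the smallest network that tolerates a rate of $3$. The second-order term of $R_n^*$ also remains open. Corollary~\ref{cor:upper} bounds it above by $(\log\log n)/\beta_*+O(1)$.

\appendix

\section{Appendix: Zeros of the exponential sum}\label{app}

Lemma~\ref{lem:zeros} is a special case of the classical theory of exponential sums \cite{Langer}. We include a direct argument.

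\begin{proof}[Proof of Lemma~\ref{lem:zeros}]
The function $\Phi$ is real, so it suffices to study it on and near the closed upper half-plane. We have $e^{\bar av}/e^{av}=e^{2\ii v\sin\varphi}$. As $|v|\to\infty$,
\begin{align*}
\Phi(v)&=c_0e^{av}\big(1+e^{2\ii v\sin\varphi}+o(1)\big)&&\text{if }\im v\ge-1\text{ and }\re v\ge\im v,\\
\Phi(v)&=1+c_0e^{av}+o\big(\max\{1,|e^{av}|\}\big)&&\text{if }\im v\ge0\text{ and }\re v\le2\im v.
\end{align*}
Indeed, $\re(av)\to\infty$ in the first region. In the second, $e^{\bar av}/e^{av}\to0$ if $\im v\to\infty$, and $e^{\bar av}\to0$ if $\im v$ stays bounded.

The zeros of $1+e^{2\ii v\sin\varphi}$ are simple and form a real arithmetic progression with difference $\pi/\sin\varphi$. The zeros of $1+c_0e^{av}$ are simple and form a progression with difference $2\pi e^{\ii\theta}$. Moreover, $|1+e^w|$ is at least a positive constant times $\max\{1,|e^w|\}$ when $w$ stays a fixed distance from the zeros of $1+e^w$.

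Fix a small $r>0$. By Rouch\'e's theorem, outside a bounded set $\Phi$ has exactly one zero in the disc of radius $r/2$ about each point of these progressions in the respective region. Outside these discs, $|\Phi|\ge c_rW$. The zeros near the first progression are real by symmetry. The remaining bounded set contains finitely many zeros, and compactness gives the lower bound there. This proves the asymptotics, the separation of the zeros, and the bound on $|\Phi|$.

Finally, at a zero $v_0$ we have $1/\Phi'(v_0)=\frac1{2\pi\ii}\oint dv/\Phi(v)$, taken over a circle of small fixed radius about $v_0$. On this circle $W$ is comparable to $W(v_0)$. Hence $|\Phi'(v_0)|\ge cW(v_0)$.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{Brauer} A. Brauer. Limits for the characteristic roots of a matrix. IV: Applications to stochastic matrices. \emph{Duke Math. J.} 19 (1952), 75--91.

\bibitem{DeGroot} M. H. DeGroot. Reaching a consensus. \emph{J. Amer. Statist. Assoc.} 69 (1974), 118--121.

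\bibitem{GJ} B. Golub and M. O. Jackson. Na\"ive learning in social networks and the wisdom of crowds. \emph{Amer. Econ. J. Microeconomics} 2 (2010), 112--149.

\bibitem{Greg} A. Gregosiewicz. The Markov group conjecture and the Huijsmans--de Pagter problem. arXiv:2612.21502, 2026.

\bibitem{Kahan} W. Kahan. Spectra of nearly Hermitian matrices. \emph{Proc. Amer. Math. Soc.} 48 (1975), 11--17.

\bibitem{Kingman} J. F. C. Kingman. A convexity property of positive matrices. \emph{Quart. J. Math.} 12 (1961), 283--284.

\bibitem{Langer} R. E. Langer. On the zeros of exponential sums and integrals. \emph{Bull. Amer. Math. Soc.} 37 (1931), 213--239.

\bibitem{PSV} I. Popescu, J. Syatriadi and T. Vaidya. Anchoring and mixed-norm contractions in averaging-learning dynamics. arXiv preprint, February 2026.

\bibitem{PV} I. Popescu and T. Vaidya. Averaging plus learning models and their asymptotics. \emph{Proc. R. Soc. A} 479 (2023).

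\bibitem{Taussky} O. Taussky. A recurring theorem on determinants. \emph{Amer. Math. Monthly} 56 (1949), 672--676.

\end{thebibliography}

\end{document}
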